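\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}

\title{An Iterated-Logarithm Lower Bound for\\ Oracle-Based Covering Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elbassioni and Makino solve $n\times n$ covering semidefinite programs (SDPs) with $O(n\log\psi+n/\epsilon^2)$ calls to a maximization oracle, where $\psi$ is a width parameter. We determine how far the first term can be reduced. Every deterministic algorithm needs $\Omega(n\log^* n)$ calls to estimate the optimum within any fixed factor, even when the oracle is exact and all constraint matrices have rank one. Conversely, $O(n\log^*n+n/\epsilon^2)$ calls suffice for any width. For fixed $\epsilon$ the deterministic oracle complexity is therefore $\Theta(n\log^*n)$, whereas $O(n)$ calls give a constant factor for packing SDPs and for covering linear programs. The lower bound extends to deterministic algorithms for D-optimal design. If the oracle is only an integrality gap verifier, a logarithmic dependence on the size of the numbers is unavoidable: for fixed $\epsilon\le1/2$, a black-box semidefinite Carr--Vempala decomposition with entries up to $W\ge\max\{n,9\}$ takes $\Theta(n\log W)$ calls, with or without randomization.
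\end{abstract}

\section{Introduction}

\subsection{Packing and Covering SDPs}

Let $n\ge2$, let $A_1,\dots,A_m$ be non-zero positive semidefinite $n\times n$ matrices, and let $C\succ0$. With $A\bullet X:=\Tr(AX)$, the subject of this paper is the primal-dual pair
\begin{align}
z^*&=\max\{C\bullet X:\ A_i\bullet X\le1\ \ \forall i\in[m],\ X\succeq0\},\tag{\textsc{Packing-I}}\\
z^*&=\min\Big\{\mathbf 1^Ty:\ \sum_iy_iA_i\succeq C,\ y\ge0\Big\}.\tag{\textsc{Covering-I}}
\end{align}
A feasible pair $(X,y)$ is \emph{$\epsilon$-optimal} if $C\bullet X\ge(1-\epsilon)\mathbf 1^Ty$. A \emph{$\gamma$-estimate} is a number in $[z^*,\gamma z^*]$. Reversing the constraint inequalities (but not $X\succeq0$, $y\ge0$) and exchanging $\max$ with $\min$ gives the pair of \emph{type II}. We call a pair ``covering'' or ``packing'' after its program in $y$.

We use the oracle model of Elbassioni and Makino \cite{EM18}. An algorithm receives $C$ and matrices $A_1,\dots,A_r$ whose sum $\bar A$ is positive definite. It learns about the other matrices only through the following oracle.
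\begin{description}
\item[Max$(X)$:] for $X\succeq0$, return an index $i$ that maximizes $A_i\bullet X$, together with $A_i$.
\end{description}
For type II the oracle minimizes instead. We count oracle calls only, and computation with real numbers is free.

Throughout, $\log$ has base two, $\log^{(L)}$ is its $L$-th iterate, and $\log^*n$ is the least $L$ with $\log^{(L)}n\le1$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $e_j$ is the $j$-th unit vector.

\subsection{Reduction to Normalized Form}\label{sec:normal}

The substitution $A_i\mapsto C^{-1/2}A_iC^{-1/2}$, $X\mapsto C^{1/2}XC^{1/2}$ turns $C$ into $I$. It preserves $z^*$, the ranks and the oracle, so we may choose $C$ freely in a lower bound and take $C=I$ in an algorithm. For $C=I$, put
\begin{gather*}
\cF:=\conv\{A_1,\dots,A_m\},\qquad h(X):=\max_iA_i\bullet X,\qquad
\psi:=\frac{r\max_i\lambda_{\max}(A_i)}{\lambda_{\min}(\bar A)},\\
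\lambda^*:=\max_{F\in\cF}\lambda_{\min}(F)=1/z^*,\qquad D^*:=\max_{F\in\cF}\det F .
\end{gather*}
Then $h(X)\ge\lambda^*\Tr X$ for every $X\succeq0$.

\subsection{Main Result and Related Work}

The logarithmic-potential algorithm of \cite{EM18}, which builds on \cite{GKPV01}, makes $O(n\log\psi+n/\epsilon^2)$ calls. The second term is the support size familiar from spectral sparsification \cite{BSS14,SHS16}. It is natural to hope that the first term is an artifact of the initialization and can be lowered to $O(n)$. Our main result is that deterministic algorithms cannot achieve this.
\begin{itemize}
\item[(I)] \emph{Lower bound} (Theorem~\ref{thm:lower}). If $\log^{(L)}n\ge256L\gamma$, a deterministic algorithm needs more than $Ln/40$ calls to find a $\gamma$-estimate. The oracle is exact and the matrices have rank one. For fixed $\gamma$ this is $\Omega(n\log^*n)$.
\item[(II)] \emph{Matching upper bound} (Theorem~\ref{thm:upper}). A deterministic algorithm finds an $\epsilon$-optimal pair with $O(n\log^*n+n/\epsilon^2)$ calls, whatever the value of $\psi$.
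\item[(III)] \emph{Weaker oracles} (Theorem~\ref{thm:cv}). The Carr--Vempala decomposition of \cite{EM18} replaces Max by a verifier that only has to reach a threshold. With a black-box verifier and integer points with entries up to $W$, even randomized algorithms need $\Omega(n\log W)$ calls.
\end{itemize}
Appendix~\ref{app} shows by standard methods that $O(n)$ calls give a constant factor for type II and for diagonal matrices. So the factor $\log^*n$ arises only for covering programs whose matrices do not commute. Table~\ref{t1} collects the bounds. We leave open whether (I) holds for randomized algorithms, and we make no claim about the optimality of the term $n/\epsilon^2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Problem & Calls in \cite{EM18} & Upper bound here & Lower bound here (fixed $\epsilon$)\\\hline\hline
Type I & $O(n\log\psi+n/\epsilon^2)$ & $O(n\log^*n+n/\epsilon^2)$ & $\Omega(n\log^*n)$, deterministic\\\hline
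Type II & $O(n\log(n/\epsilon)+n/\epsilon^2)$ & $O(n/\epsilon^2)$, after \cite{BSS14,SHS16} & \\\hline
Decomposition & $O(n^3\epsilon^{-2}\log(nW))$ & $O(n\epsilon^{-2}\log(nW/\epsilon))$ & $\Omega(n\log W)$, randomized\\\hline
\end{tabular}
\caption{Numbers of oracle calls.}\label{t1}
\end{table}

The closest earlier lower bounds concern linear programs and resource sharing. Grigoriadis and Khachiyan \cite{GK96} showed that, at fixed accuracy, the $O(n\log n)$ steps of the logarithmic-potential method are optimal up to a logarithmic factor among price-directive methods that use the original blocks. Klein and Young \cite{KY15} bounded the number of calls of Dantzig--Wolfe type algorithms in terms of the width and the accuracy. Diakonikolas and Kornowski \cite{DK26} recently obtained nearly tight bounds for a different oracle, matrix-vector products. We know of no published lower bound in the present model that is superlinear in $n$ at fixed accuracy. Width-independent parallel SDP solvers, such as that of \cite{JLLPT20}, read all $m$ matrices and lie outside the model.

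The same oracle drives the classical algorithms for D-optimal design and minimum-volume ellipsoids \cite{W70,K96,KuY05}. The best published bound we know for these is $O(n\log\log n+n/\epsilon)$ calls; see \cite{T16}. Corollary~\ref{cor:design} shows that no deterministic method can bring the first term down to $O(n)$.

\section{The Lower Bound}\label{sec:lower}

\subsection{An Adversary for (\textsc{Packing-I})--(\textsc{Covering-I})}

\paragraph{High-level Idea of the Construction.}
We build a resisting oracle in the sense of Nemirovski and Yudin \cite{NY83}. All constraints have the form $vv^T$. The adversary keeps a \emph{reserve} of vectors $v$ that it may still use, and answers each query with a maximizer over the reserve and the earlier answers. The convex hull of the reserve never grows, so every answer remains an exact maximizer.

The reserve is made of \emph{pools}. A pool is a cube of linear combinations of $k$ generators. The corners of a cube are far from its center, so the pool contains vectors much longer than its generators. As the pool gives out vectors, its side is halved repeatedly, and there is room for about $\log k$ halvings. Take one vector from each period between halvings. Their signed sums stay within a bounded multiple of the pool, so they can generate a child pool of dimension about $\log k$. This gives about $\log^*n$ levels, and we want each dimension to cost one query per level.

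Exactness creates a difficulty. A child must account for the generators that it has not yet received, so its answers contain a small multiple of a vector of its parent, and so on up to the root. One query can thus take a dimension from every level. If these vectors became generators of the children, an algorithm could work through all levels at once. However, they have been revealed only at a small scale. The adversary uses this slack to start new pools \emph{without a parent} from them. Rebuilding a long chain of ancestors then costs the algorithm one query per link.

\paragraph{Parameters.}
Fix an integer $L\ge1$ and a real $\gamma\ge1$ with $\log^{(L)}n\ge256L\gamma$. Let $k_{L+1}$ be the power of two in $[8L\gamma,16L\gamma)$, and put
\[
k_\ell:=2^{8k_{\ell+1}}\quad(1\le\ell\le L),\qquad
\theta_\ell:=\frac1{3k_{\ell+2}}\quad(1\le\ell<L),\qquad
\Gamma:=k_L^{1/8}=2^{k_{L+1}} .
\]
Since $16k_\ell\le2^{16k_{\ell+1}}$ and $16k_{L+1}<\log^{(L)}n$, we have $16k_1\le n$. Also
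\begin{equation}\label{eq:Gamma}
\Gamma^2\ge4^{8L\gamma}\ge2^{16}L^3\gamma .
\end{equation}
Let $d$ be the largest multiple of $k_1$ with $2d\le n$, so that $d\ge n/4$. Let $E\in\RR^{n\times d}$ consist of the first $d$ columns of $I$, and $J\in\RR^{n\times d}$ of the next $d$. Set
\[
C:=\frac{\Gamma^2}dJJ^T+\frac1nI .
\]
The matrices given to the algorithm at the start are $e_1e_1^T,\dots,e_ne_n^T$. The adversary will answer $T\le Ld/10$ queries.

\paragraph{Pools.}
A pool $p$ of level $\ell\in[L]$ has four components:
\begin{itemize}
\item a matrix $V_p\in\RR^{n\times k_\ell}$, whose columns are filled from the left by \emph{generators} and are zero until then;
\item a subspace $U_p\subseteq\RR^{k_\ell}$, supported on the filled positions;
\item a \emph{side} $s_p$, initially $2^{-k_{\ell+1}}$;
\item a \emph{waiting list} of vectors in $\RR^n$, initially empty (and always empty if $\ell=L$).
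\end{itemize}
The pools form a forest in which a pool of level $\ell<L$ has $k_\ell/k_{\ell+1}$ children of level $\ell+1$. Each non-root pool $p$ has a \emph{flag} $c_p\in\{4,2\}$, initially $4$.

To \emph{plant} $k_\ell$ vectors at level $\ell$ is to create a root $p$ of level $\ell$ with these generators and $U_p=\RR^{k_\ell}$, together with all its descendants. The descendants start with no generators and with subspace $\{0\}$. Initially, the columns of $E$ are planted at level $1$ in $d/k_1$ groups.

For a pool $p$ of level $\ell$, let $K_p:=K_p'\cup K_p''$, where
\begin{align*}
K_p'&:=\{V_px+Jb:\ x\in U_p,\ \|x\|_\infty\le s_p,\ \|b\|\le\|x\|\},\\
K_p''&:=\{\pm u/2+Jb:\ u\text{ is on the waiting list of }p,\ \|b\|\le1/\theta_\ell\}.
\end{align*}
Put $R_p:=K_p$ if $p$ is a root. If $p$ has parent $p'$, put
\[
R_p:=K_p+c_ps_pR_{p'}\qquad\text{(Minkowski sum)}.
\]
The reserve is the compact set $\cR:=\bigcup_pR_p$. An element of $R_p$ has the form
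\begin{equation}\label{eq:chain}
v=u_0+\kappa_1u_1+\dots+\kappa_ju_j,\qquad u_i\in K_{p_i},
\end{equation}
where $p=p_0,p_1,\dots,p_j$ is the path from $p$ to its root. If $i\ge1$ and $p_i$ has level $\ell$, then $p_{i-1}$ has side at most $2^{-k_{\ell+2}}$, and hence
\begin{equation}\label{eq:kappa}
0<\kappa_i\le4\cdot2^{-k_{\ell+2}}\le\theta_\ell .
\end{equation}
Each $u_i$ is considered together with one fixed representation as an element of $K'_{p_i}$ or $K''_{p_i}$.

\paragraph{Operations.}
Let $p$ have level $\ell$. To \emph{extract} a non-zero $x\in U_p$ is to replace $U_p$ by $U_p\cap x^\perp$. There are two further operations.
\begin{description}
\item[Promote$(p,u)$.] If $\ell=L$, then $u$ is \emph{retired}. Otherwise choose a child $q$ with $c_q=4$, put $u$ into the first unfilled column $j$ of $V_q$, add $\RR e_j$ to $U_q$, and set $c_q:=2$. If all children now have flag $2$, then \emph{halve} $p$: divide $s_p$ by two, \emph{discard} the vectors on the waiting list of $p$, and reset the flags of its children to $4$.
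\item[Defer$(p,u)$.] Append $u$ to the waiting list of $p$. If the list now holds $k_{\ell+2}$ vectors, remove them, multiply them by $\theta_\ell$, and plant them at level $\ell+2$. If $\ell=L-1$, retire them instead of planting them.
\end{description}

\paragraph{Answering a query $X$.}
The adversary keeps a list $\cL$ of vectors, initially $e_1,\dots,e_n$.
\begin{enumerate}
\item If some vector of $\cL$ maximizes $v^TXv$ over $\cL\cup\cR$, return $vv^T$ for the first such $v$, and skip the remaining steps.
\item Otherwise take a maximizer $v\in\cR$, append it to $\cL$, and return $vv^T$. Write $v$ as in \eqref{eq:chain}.
\item If $u_0=V_px+Jb\in K_p'$ and $\|x\|\ge2$, extract $x$ and call Promote$(p,u_0)$. If $u_0=\pm u/2+Jb\in K_p''$, remove $u$ from the waiting list and call Promote$(p,u_0)$.
\item For each $i\ge1$, let $\ell$ be the level of $p_i$. If $u_i=V_{p_i}x+Jb\in K'_{p_i}$ and $\|x\|\ge2/\theta_\ell$, extract $x$ and call Defer$(p_i,u_i)$.
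\end{enumerate}
The terms not covered by steps 3 and 4 cause no change. Processing one term does not alter the set $K_{p_i}$ of a term that is still to be processed.

\subsection{Analysis}

\paragraph{High-level Idea of the Analysis.}
Claim~\ref{cl:nested} shows that the hull of the reserve only shrinks. Claim~\ref{cl:alive} shows that after $T$ queries it still contains the vectors $\Gamma Je_j$. These can therefore be added to the instance unnoticed, and with them $z^*\le2$. Claims~\ref{cl:H} and~\ref{cl:small} construct a primal solution which proves that without them $z^*>2\gamma$.

\subsubsection{Some Preliminaries}

We call each of the following a \emph{unit}: a dimension of some $U_p$, a waiting vector, a discarded vector, and a retired vector. Units of the first three kinds have the level of their pool, and retired units have level $L+1$. Steps 3 and 4 preserve the number of units, which is $d$. A promotion raises one unit by one level. When Defer empties a full list, each unit of the list rises by two levels. No other change of level occurs.

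\begin{claim}\label{cl:book}
At all times the following hold.
\begin{itemize}
\item[(a)] A pool $p$ of level $\ell$ has at most $k_\ell$ generators, and $s_p\ge k_\ell^{-1/4}$. It has at most $k_\ell^{3/4}$ waiting and discarded vectors in total.
\item[(b)] There are at most $Ld/k_\ell$ pools of level $\ell$, and at most $Ld$ extractions have taken place.
\item[(c)] The vectors extracted from any one pool are pairwise orthogonal.
\end{itemize}
\end{claim}
\begin{proof}
(a) Every promotion from $p$ uses up a different extraction from $p$. So a pool with at most $k_\ell$ generators makes at most $k_\ell$ promotions, and these are dealt evenly to its $k_\ell/k_{\ell+1}$ children. Each child therefore gets at most $k_{\ell+1}$ generators, which proves the first statement by induction from the roots. Moreover, $p$ is halved at most $k_{\ell+1}$ times, so $s_p\ge4^{-k_{\ell+1}}=k_\ell^{-1/4}$. For $\ell<L$, the waiting and discarded vectors number at most $(k_{\ell+1}+1)k_{\ell+2}\le k_\ell^{3/4}$.

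(b) For $\ell>1$, every new generator at level $\ell$ reduces by one the number of units below level $\ell$. Hence each level receives at most $d$ generators, and there are at most $Ld$ extractions. In particular, there are at most $d/k_{\ell'}$ roots of level $\ell'$. For $\ell\ge\ell'$, the tree of each of them has $k_{\ell'}/k_\ell$ pools of level $\ell$.

(c) After $x$ is extracted, $U_p$ is orthogonal to $x$. The directions added to $U_p$ later lie outside the support of $x$.
\end{proof}

\subsubsection{Exactness of the Answers}

A bar denotes the convex hull. The sets $K_p$ and $R_p$ are symmetric and contain $0$, so $\bar K_p\subseteq\bar R_p$. Averaging the two signs in the definitions of $K'_p$ and $K''_p$ gives
\begin{equation}\label{eq:ball}
Jb\in\bar K_p\quad\text{if }\ \|b\|\le\|x\|\text{ for some }x\in U_p\text{ with }\|x\|_\infty\le s_p,
\end{equation}
and also $Jb\in\bar K_p$ if $\|b\|\le1/\theta_\ell$ and the waiting list of $p$ is non-empty.

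\begin{claim}\label{cl:nested}
The set $\bar\cR$ never grows.
\end{claim}
\begin{proof}
We show that no $\bar R_p$ grows, and that a newly created $R_p$ lies in the previous $\bar\cR$. If $\bar R_p$ shrinks and the data of the descendants of $p$ are unchanged, their sets shrink too. So it suffices to examine the pools that are modified. Extractions and removals from a waiting list only shrink $K_p$. There are four other changes. In each, a superscript $+$ marks the state after the change.

\emph{A child $q$ of $p$ receives the generator $u_0$ in column $j$.} Take $K_p$ and $R_p$ as they were at the start of step 3. Then $u_0\in K_p$, and $Jb\in\bar K_p$ for all $\|b\|\le1$ by \eqref{eq:ball} and the sentence after it. An element of $(K_q')^+$ has a coefficient vector $x+\xi e_j$ with $x\in U_q$, $\|x\|_\infty\le s_q$ and $|\xi|\le s_q$. Its vector $b$ satisfies $\|b\|\le\|x\|+|\xi|$, so we can write $b=b'+\xi b''$ with $\|b'\|\le\|x\|$ and $\|b''\|\le1$. The element equals
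\[
(V_qx+Jb')+\xi(u_0+Jb'')\in K_q+2s_q\bar K_p .
\]
As $c_q$ drops from $4$ to $2$, we get
\[
\bar R_q^+\subseteq\bar K_q+2s_q\bar K_p+2s_q\bar R_p\subseteq\bar K_q+4s_q\bar R_p=\bar R_q .
\]

\emph{The pool $p$ is halved.} Then $K_p^+=\frac12K_p'$, and the coefficient $c_ps_p$, if present, is halved. So $\bar R_p^+\subseteq\frac12\bar R_p$, which compensates for doubling the flags of the children.

\emph{A vector $u=V_px+Jb$ joins the waiting list.} Here $\|x\|\ge2/\theta_\ell$. For $\|b'\|\le1/\theta_\ell$, the vector $\pm u/2+Jb'$ is the average of $\pm u$ and $J(2b')$. By \eqref{eq:ball}, both lay in $\bar K_p$ before $x$ was extracted.

\emph{A full list $u_1,\dots,u_k$ is planted, where $k=k_{\ell+2}$.} An element of the new root has the form
\[
\sum_{j=1}^k2\theta_\ell x_j\cdot\frac{u_j}2+Jb,\qquad |x_j|\le1,\quad\|b\|\le k .
\]
While the list is full, $u_j/2\in K_p$ and $Jb\in\theta_\ell k\bar K_p$. The element thus lies in $3\theta_\ell k\bar K_p=\bar K_p$. Each new descendant $q$, with parent $q'$, has $R_q=4s_qR_{q'}\subseteq\bar R_{q'}$.
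\end{proof}

\subsubsection{Number of Retired Units}

\begin{claim}\label{cl:alive}
After $T\le Ld/10$ queries, $\Gamma Je_j\in\bar\cR$ for all $j\in[d]$.
\end{claim}
\begin{proof}
There are at most $T$ promotions. A path in \eqref{eq:chain} contains one root, so Defer is called at most $T$ times at roots. A call of Defer at a non-root pool removes a dimension from its subspace, and non-root pools gain dimensions only by promotions. Hence there are at most $T$ such calls as well.

The sum of the levels of all units starts at $d$, and so it is now at most $d+T+2\cdot2T$. It is also at least $d$ plus $L$ times the number of retired units. At most $5T/L\le d/2$ units are therefore retired.

Suppose that, for every $\ell$, each pool $p$ of level $\ell$ had $\dim U_p<k_\ell^{3/4}$. By Claim~\ref{cl:book} and \eqref{eq:Gamma}, the number of units would be at most
\[
\frac d2+\sum_{\ell=1}^L\frac{Ld}{k_\ell}\cdot2k_\ell^{3/4}\le\frac d2+\frac{4Ld}{\Gamma^2}<d ,
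\]
a contradiction. So some pool $p$, of level $\ell$ say, has $\dim U_p\ge k_\ell^{3/4}$. A vertex $x$ of the polytope $\{x\in U_p:\|x\|_\infty\le s_p\}$ has at least $\dim U_p$ entries equal to $\pm s_p$. Hence
\[
\|x\|\ge k_\ell^{-1/4}k_\ell^{3/8}\ge\Gamma ,
\]
and \eqref{eq:ball} gives the claim.
\end{proof}

\subsubsection{A Primal Solution for the Revealed Constraints}

We now look at the final state. To each extraction from a pool $p$ of level $\ell$ we assign a \emph{product} $w$. Let $u=V_px+Jb$ be the term that caused the extraction.
\begin{itemize}
\item[(i)] If $u$ was promoted at once, then $w:=u$.
\item[(ii)] If $u$ was deferred and some $\pm u/2+Jb'$ was later promoted in its place, then $w:=\pm u/2+Jb'$.
\item[(iii)] In all other cases $u$ was deferred, and $w:=\theta_\ell u$.
\end{itemize}
The thresholds in steps 3 and 4 show that in each case
\begin{equation}\label{eq:product}
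w=V_px_w+Jb_w,\qquad x_w\text{ is a multiple of }x,\qquad\|x_w\|\ge2,\qquad\|b_w\|\le2\|x_w\| .
\end{equation}
A product is a generator of one pool, of level $\ell+1$ or $\ell+2$, or of no pool. Every generator above level $1$ is the product of one extraction. Put $\beta:=12\sqrt L$.

\begin{claim}\label{cl:H}
There is a matrix $H\in\RR^{d\times n}$ such that $HJ$ is an orthogonal projection of rank at least $d/2$, $\|H\|\le\beta+1$, $\|HV_p\|\le\beta$ for every pool $p$, and $\|Hw\|\le\beta$ for every product $w$.
\end{claim}
\begin{proof}
Let $B$ be the matrix with a column $b_w/\|x_w\|$ for each product $w$. By Claim~\ref{cl:book}(b) and \eqref{eq:product}, $\Tr(BB^T)\le4Ld$. So fewer than $d/2$ eigenvalues of $BB^T$ exceed $8L$. Hence there is an orthogonal projection $\Pi$ of rank at least $d/2$ with $\|\Pi B\|\le\sqrt{8L}$.

Going from level $L$ down to level $1$, define for each pool $p$
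\[
Z_p:=\sum_{w\text{ product of }p}\frac{(z_w-b_w)\,x_w^T}{\|x_w\|^2},
\]
where $z_w:=Z_qe_j$ if $w$ is the $j$-th generator of a pool $q$, and $z_w:=0$ if $w$ is not a generator. By Claim~\ref{cl:book}(c),
\begin{equation}\label{eq:Z}
Z_px_w+b_w=z_w .
\end{equation}
The columns of $Z_p$ at unfilled positions are zero.

Let $Z^{(\ell)}$ consist of the matrices $Z_p$ of level $\ell$ placed side by side, with $Z^{(\ell)}:=0$ if there are none. Then
\[
Z^{(\ell)}=(Y_\ell D_\ell-B_\ell)\,O_\ell ,
\]
where, for the products $w$ of level $\ell$:
\begin{itemize}
\item $Y_\ell$ has the columns $z_w$, and its non-zero columns occupy distinct positions in $[Z^{(\ell+1)}\ Z^{(\ell+2)}]$;
\item $D_\ell$ is diagonal with entries $1/\|x_w\|\le1/2$;
\item $B_\ell$ consists of the corresponding columns of $B$;
\item $O_\ell$ has the orthonormal rows $x_w^T/\|x_w\|$, each placed in the block of its pool.
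\end{itemize}
Consequently
\[
\|\Pi Z^{(\ell)}\|\le\tfrac1{\sqrt2}\max\{\|\Pi Z^{(\ell+1)}\|,\|\Pi Z^{(\ell+2)}\|\}+\sqrt{8L},
\]
and induction gives $\|\Pi Z^{(\ell)}\|\le4\sqrt{8L}\le\beta$ for all $\ell$.

Set $H:=\Pi(J^T+Z^{(1)}E^T)$. Then $HJ=\Pi$ and $\|H\|\le\beta+1$, and $HV_p=\Pi Z_p$ for the pools of level $1$. Whenever $HV_p=\Pi Z_p$, equations \eqref{eq:product} and \eqref{eq:Z} give $Hw=\Pi z_w$ for the products of $p$. Induction on the level now shows that $HV_p=\Pi Z_p$ for all pools and $Hw=\Pi z_w$ for all products.
\end{proof}

\begin{claim}\label{cl:small}
$\|Hv\|\le26L^{3/2}$ for every $v\in\cL$.
\end{claim}
\begin{proof}
For $v=e_j$ this follows from $\|H\|\le\beta+1$. Any other $v$ is a sum \eqref{eq:chain} of at most $L$ terms. We show that $H$ maps each term to a vector of norm at most $2\beta+2\le26\sqrt L$. We use that $\|H(V_px+Jb)\|\le(\beta+1)\|x\|$ whenever $\|b\|\le\|x\|$.

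If $u_0$ was promoted, it is a product. Otherwise it lay in $K_p'$ with $\|x\|<2$. The bound holds in both cases.

Now let $i\ge1$, and let $p_i$ have level $\ell$. By \eqref{eq:kappa}, it is enough to bound $\|\theta_\ell Hu_i\|$. Every vector $u$ ever deferred at $p_i$ satisfies
\[
\|\theta_\ell Hu\|\le\beta+2 .
\]
Indeed, in case (iii) $\theta_\ell u$ is a product, and in case (ii) $\theta_\ell u=\pm2\theta_\ell(w-Jb')$ with $\|b'\|\le1/\theta_\ell$. Three possibilities remain.
\begin{itemize}
\item If $u_i\in K'_{p_i}$ was deferred, the last inequality applies to it.
\item If $u_i\in K'_{p_i}$ was not deferred, then $\|x\|<2/\theta_\ell$, and so $\|\theta_\ell Hu_i\|\le2\beta+2$.
\item If $u_i=\pm u/2+Jb\in K''_{p_i}$, then $\|\theta_\ell Hu_i\|\le(\beta+2)/2+1$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L\ge1$ be an integer, let $\gamma\ge1$, and suppose that $\log^{(L)}n\ge256L\gamma$. Every deterministic algorithm that finds a $\gamma$-estimate of $z^*$ on all instances with rank-one matrices $A_i$ makes more than $Ln/40$ calls on one of them. This holds even if $C=I$ and the oracle always returns the exact maximizer of smallest index. In particular, $\Omega(n\log^*n)$ calls are needed for every fixed $\gamma$.
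\end{theorem}
\begin{proof}
Suppose that the algorithm never makes more than $Ln/40\le Ld/10$ calls, and run it against the adversary for at most that many. The first instance consists of the matrices $vv^T$, $v\in\cL$, in the order of the list. The second instance has in addition the matrices $\Gamma^2Je_je_j^TJ^T$, $j\in[d]$, placed last.

Fix a query $X$. By Claims~\ref{cl:nested} and~\ref{cl:alive}, every vector of either instance was in $\cL$ or in $\bar\cR$ when $X$ was asked. Since $v\mapsto v^TXv$ is convex, the answer to $X$ is the maximizer of smallest index in both instances. The algorithm therefore gives the same output on both.

In the second instance, $C$ is the average of the matrices $\Gamma^2Je_je_j^TJ^T$ plus the average of the matrices $e_je_j^T$. So $z^*\le2$. In the first instance, $H^TH/(676L^3)$ is primal feasible by Claim~\ref{cl:small}, and $C\bullet H^TH\ge\Gamma^2/2$ by Claim~\ref{cl:H}. So \eqref{eq:Gamma} gives
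\[
z^*\ge\frac{\Gamma^2}{1352L^3}>2\gamma .
\]
No number is a $\gamma$-estimate for both instances.

The matrix $C$ does not depend on the algorithm, so the reduction of Section~\ref{sec:normal} gives the statement for $C=I$. For fixed $\gamma$ and large $n$, take $L=\lfloor\frac12\log^*n\rfloor$.
\end{proof}

\begin{remark}
The hard instances have polynomial width. All their vectors are unit vectors or lie in the initial $\bar\cR$, so they have norm at most $\sqrt n$. Since $\frac1nI\preceq C\preceq I$, the normalized instances have $\psi\le n^3$.
\end{remark}

\section{A Matching Algorithm}\label{sec:upper}

\subsection{Algorithm for (\textsc{Packing-I})--(\textsc{Covering-I})}

\paragraph{High-level Idea of the Algorithm.}
Let $C=I$. The algorithm has three stages.
\begin{enumerate}
\item Wynn's greedy procedure \cite{W70} finds $F_1\in\cF$ with a large determinant.
\item A log-determinant version of the lower barrier of \cite{BSS14} turns it into $F_2\in\cF$ with $\lambda_{\min}(F_2)\ge\lambda^*/2$.
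\item The scaling phases of \cite{GKPV01,EM18} are run from $(F_1+F_2)/2$.
\end{enumerate}
The factor $\log^*n$ comes from the first stage, in which every $2n$ calls replace the current error by its logarithm.

\subsection{Analysis}

For $G\succ0$ and $A\succeq0$, the eigenvalues of $G^{-1}A$ and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:det}
1+A\bullet G^{-1}\le\frac{\det(G+A)}{\det G},\qquad\frac{\det A}{\det G}\le\Big(\frac{A\bullet G^{-1}}n\Big)^n .
\end{equation}

\subsubsection{A Large Determinant}

Let $G_0:=\bar A/r$ and $G_{t+1}:=G_t+A^{(t)}$, where $A^{(t)}$ is returned by Max$(G_t^{-1})$. The numbers $g_t:=h(G_t^{-1})$ are positive and non-increasing.

\begin{claim}\label{cl:greedy}
For every $t$, we have $g_{t+2n}\le18\min\{2n,\ 2+\log(g_t/g_{t+2n})\}$.
\end{claim}
\begin{proof}
Put $g:=g_{t+2n}$. Group the steps $u\in\{t,\dots,t+2n-1\}$ by the value of $\lceil\log g_u\rceil$. The number $N$ of groups is at most the minimum in the claim. Let $X:=\sum_aG_a^{-1}/g_a$, where $a$ runs over the first steps of the groups. Then $h(X)\le N$, and $X\succeq G_u^{-1}/(2g_u)$ for each step $u$.

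Put $Y:=(gX)^{-1}$. Since $g_u\ge g$, we have $G_u+Y\preceq(3g_u/g)G_u$, and hence $A^{(u)}\bullet(G_u+Y)^{-1}\ge g/3$. On the other hand, $A^{(u)}\bullet(G_t+Y)^{-1}\le A^{(u)}\bullet gX\le gN$. By \eqref{eq:det},
\[
(1+g/3)^{2n}\le\frac{\det(G_{t+2n}+Y)}{\det(G_t+Y)}\le(1+2gN)^n .
\]
It follows that $g\le18N$.
\end{proof}

Thus $g_{2n}\le36n$, and $g_{t+2n}\le18(2+\log g_t)$ for $g_t\ge1$. So $g_t\le256$ for some $t=O(n\log^*n)$. For this $t$, the matrix $F_1:=G_t/(t+1)\in\cF$ has $h(F_1^{-1})=O(n\log^*n)$. By \eqref{eq:det},
\begin{equation}\label{eq:F1}
\det F_1\ge\Delta^{-n}D^*\qquad\text{with }\Delta=O(\log^*n).
\end{equation}

\subsubsection{From the Determinant to the Smallest Eigenvalue}

The next lemma is stated for a weaker oracle, for later use.

\begin{lemma}\label{lem:bridge}
Let $M\succeq0$ be non-zero, $\eps\in(0,1/2)$ and $\rho>0$, where $\rho$ need not be known. Suppose that for every $X\succ0$ an oracle returns some $A_i$ with $A_i\bullet X\ge\rho M\bullet X$. Given $F_1\in\cF$ with $\det F_1\ge\Delta^{-n}D^*>0$, one can find $F\in\cF$ with $F\succeq(1-2\eps)\rho M$ using $O(n\eps^{-2}\log(2\Delta/\eps))$ calls.
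\end{lemma}
\begin{proof}
Start with $S:=F_1$ and $\omega:=0$. While $\omega<1/\eps$, query $X:=S^{-1}$, let $A$ be the answer, and set
\[
\eta:=\frac{\eps}{2A\bullet X},\qquad S\gets S-\frac{\eps(1-\eps)}{2M\bullet X}M+\eta A,\qquad\omega\gets\omega+\eta .
\]
The subtracted matrix has inner product $\eps(1-\eps)/2$ with $X$. So the subtraction keeps $S\succ0$ and multiplies $\det S$ by at least $1-\eps(1-\eps)/2$. It can only increase $S^{-1}$, so by \eqref{eq:det} adding $\eta A$ then multiplies $\det S$ by at least $1+\eps/2$. The product of the two factors is at least $1+\eps^2/4$.

While $\omega<1/\eps$, we have $\det S\le\det(F_1+\sum\eta A)\le(2/\eps)^nD^*$. This bounds the number of calls.

Each step subtracts at least $(1-\eps)\eta\rho M$, and $S\succ0$ at the end. Hence $F:=(F_1+\sum\eta A)/(1+\omega)$ satisfies $F\succeq(1-\eps)\frac\omega{1+\omega}\rho M\succeq(1-2\eps)\rho M$.
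\end{proof}

With $M=I$, $\rho=\lambda^*$ and $\eps=1/4$, the lemma gives $F_2\succeq\frac12\lambda^*I$ after $O(n\log(2\Delta))$ calls.

\subsubsection{Number of Iterations and Approximate Optimality}

For $F\succ0$ and $\eps\in(0,1]$, let
\[
\Phi_\eps(F):=\max_{0<\vartheta<\lambda_{\min}(F)}\Big\{\frac n\eps\ln\vartheta+\ln\det(F-\vartheta I)\Big\}.
\]
Let $\vartheta$ be the maximizer and $X:=(F-\vartheta I)^{-1}$. Then $\vartheta\Tr X=n/\eps$ and $F\bullet X=\nu:=n+n/\eps$.

A \emph{phase} with parameter $\eps$ repeats the following step. Obtain $A$ from Max$(X)$. If $A\bullet X<(1+\eps)\nu$, the phase ends. Otherwise replace $F$ by $(F+\eta A)/(1+\eta)$, where $\eta:=\eps/(A\bullet X)$, and recompute $\vartheta$ and $X$. We run phases with $\eps=1,\frac12,\frac14,\dots$, starting from $F=(F_1+F_2)/2$, and stop after the first phase with $\eps\le\epsilon/2$. The \emph{gap} of $F$ is the supremum of $\Phi_\eps(F')-\Phi_\eps(F)$ over positive definite $F'\in\cF$.

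\begin{claim}\label{cl:phases}
Each update raises $\Phi_\eps$ by at least $\eps^2/8$. The gap is at most $n\ln(32\Delta)$ at the start of the first phase, and at most $4n$ at the start of every later phase. At the end of a phase, $h(X)/\Tr X\le(1+\eps)^2\vartheta$.
\end{claim}
\begin{proof}
Evaluate the new potential at $\vartheta/(1+\eta)$. By \eqref{eq:det}, the increase is at least
\[
\ln(1+\eps)-\nu\eta\ge\ln(1+\eps)-\frac\eps{1+\eps}\ge\frac{\eps^2}8 .
\]

Every $F'$ has $\Phi_1(F')\le n\ln\lambda^*+\ln D^*$. The initial $F$ satisfies $F\succeq\frac14\lambda^*I$ and $F\succeq\frac12F_1$. Evaluating at $\lambda^*/8$ and using \eqref{eq:F1} gives $\Phi_1(F)\ge n\ln(\lambda^*/8)+\ln((4\Delta)^{-n}D^*)$. This bounds the initial gap.

At the end of a phase, $\lambda^*\le h(X)/\Tr X\le(1+\eps)\nu\eps\vartheta/n=(1+\eps)^2\vartheta$. The function maximized in $\Phi_\eps$ is jointly concave in $(F,\vartheta)$, with gradient $(X,0)$ at the current point. So the gap is at most $h(X)-\nu\le\eps\nu\le2n$. Finally,
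\[
\Phi_{\eps/2}(F')\le\Phi_\eps(F')+\frac n\eps\ln\lambda^*,\qquad\Phi_{\eps/2}(F)\ge\Phi_\eps(F)+\frac n\eps\ln\vartheta .
\]
Halving $\eps$ thus adds at most $(n/\eps)\ln(\lambda^*/\vartheta)\le2n$ to the gap.
\end{proof}

The phases make $O(n\log(2\Delta)+n/\epsilon^2)$ calls in total. At the end, $X/h(X)$ is primal feasible, and the weights of $F$ divided by $\vartheta$ are dual feasible. By Claim~\ref{cl:phases}, the two values differ by a factor of at most $(1+\eps)^2$. We have proved the following.

\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1)$, a deterministic algorithm finds an $\epsilon$-optimal pair with $O(n\log^*n+n/\epsilon^2)$ calls to Max. Together with Theorem~\ref{thm:lower}, the deterministic oracle complexity is $\Theta(n\log^*n)$ for every fixed $\epsilon$.
\end{theorem}

\section{Applications}

\subsection{D-Optimal Design}

For $A_i=v_iv_i^T$, maximizing $\det F$ over $\cF$ is the D-optimal design problem. Its dual asks for the smallest origin-centered ellipsoid that contains the points $v_i$. The oracle returns a farthest point in a given Euclidean seminorm.

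\begin{corollary}\label{cor:design}
Fix $\Delta\ge1$. A deterministic algorithm that always finds $F\in\cF$ with $\det F\ge\Delta^{-n}D^*$ needs $\Omega(n\log^*n)$ exact farthest-point queries in the worst case.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:bridge}, $O(n)$ further calls give a $2$-estimate of $z^*$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Carr--Vempala Type Decomposition}

Let $\cS\subseteq\ZZ^n$ consist of points with entries of absolute value at most $W$, and let $Q\succeq0$ and $\alpha>0$. A \emph{verifier} takes $Y\succeq0$ and returns $q\in\cS$ with $q^TYq\ge\alpha Q\bullet Y$. The semidefinite analogue in \cite{EM18} of the decomposition of Carr and Vempala \cite{CV02} asks for a convex combination with
\begin{equation}\label{eq:cv}
\sum_q\lambda_qqq^T\succeq(1-\epsilon)\alpha Q .
\end{equation}
A \emph{black-box} algorithm receives $Q$, $\alpha$ and $n$ linearly independent points of $\cS$. It may call the verifier for this $Q$, and it may use in \eqref{eq:cv} only points that it has received.

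\begin{theorem}\label{thm:cv}
A deterministic black-box algorithm achieves \eqref{eq:cv} with $O(n\epsilon^{-2}\log(nW/\epsilon))$ calls. For $\epsilon\le1/2$ and $W\ge9$, every randomized black-box algorithm that succeeds with probability at least $1/2$ needs at least $(n-1)(\lfloor\log_3W\rfloor-1)/4$ calls in the worst case. So for fixed $\epsilon\le1/2$ and $W\ge\max\{n,9\}$, the complexity is $\Theta(n\log W)$.
\end{theorem}
\begin{proof}
For the upper bound, assume $Q\ne0$, and let $F_1$ be the average of $qq^T$ over the $n$ given points. Integrality gives $\det F_1\ge n^{-n}$, and Hadamard's inequality gives $D^*\le W^{2n}$. Apply Lemma~\ref{lem:bridge} with $M=Q$, $\rho=\alpha$, $\Delta=nW^2$ and $\eps=\epsilon/2$.

The lower bound adapts the string-guessing argument for convex minimization \cite{NY83,BGP17}. Let $k:=\lfloor\log_3W\rfloor-1$, and choose independent uniform signs $\sigma_{j,l}$ for $j\in[n-1]$ and $l\in[k]$. Put
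\[
\zeta_{j,l}:=\sum_{i\le l}\sigma_{j,i}3^{-i},\qquad q_{j,l}:=2\cdot3^l(e_j-\zeta_{j,l}e_n),\qquad q^*:=2e_n .
\]
Let $\cS$ consist of the $q_{j,l}$, of $q^*$, and of the given points $e_1,\dots,e_n$. These are integer vectors with entries at most $W$ in absolute value. Take $\alpha:=1$ and $Q:=q^*(q^*)^T$.

For $u:=(\zeta_{1,k},\dots,\zeta_{n-1,k},1)^T$, we have $u^TQu=4$, while $|q^Tu|\le1$ for every $q\in\cS$ other than $q^*$. So \eqref{eq:cv} cannot hold unless $q^*$ is used.

If $Y_{nn}=0$, the verifier returns $e_1$. Otherwise it puts $\mu_j:=Y_{jn}/Y_{nn}$ and scans the pairs $(l,j)$ in lexicographic order. It returns the first $q_{j,l}$ with $|\mu_j-\zeta_{j,l}|\ge3^{-l}$, or $q^*$ if there is none. Such a $q_{j,l}$ is a valid answer, because the Cauchy--Schwarz inequality gives
\[
q_{j,l}^TYq_{j,l}\ge\frac{(q_{j,l}^TYe_n)^2}{Y_{nn}}=4\cdot9^l(\mu_j-\zeta_{j,l})^2\,Y_{nn}\ge Q\bullet Y .
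\]

Given the earlier signs, the two possible values of $\zeta_{j,l}$ are $2\cdot3^{-l}$ apart. So a pair that is scanned for the first time stops the scan with conditional probability at least $1/2$. Each call therefore scans at most two new pairs in expectation. The point $q^*$ is returned only after all $(n-1)k$ pairs have been scanned. By Markov's inequality, this happens within $T$ calls with probability at most $2T/((n-1)k)$.
\end{proof}

\appendix
\section{Two Cases with Linear Complexity}\label{app}

Let $C=I$. Both arguments below use known techniques, and are included for comparison with Theorem~\ref{thm:lower}.

\subsection{Type II}

We use the upper barrier of \cite{BSS14,SHS16}. Start with $G:=0$ and $u:=n/\epsilon$, and maintain $G\prec uI$ and $\Tr(uI-G)^{-1}\le\epsilon$. In each step, put
\[
M:=((u+1)I-G)^{-1},\qquad X:=M+M^2/\Tr M^2,
\]
so that $\Tr X\le1+\epsilon$. Let $A$ minimize $A_i\bullet X$, and let $\eta:=1/(A\bullet X)$. Add $\eta A$ to $G$, and add $1$ to $u$. The invariant is preserved, since $\eta A\bullet M<1$ and, for the old values of $u$ and $G$,
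\[
\Tr(M^{-1}-\eta A)^{-1}\le\Tr M+\frac{\eta A\bullet M^2}{1-\eta A\bullet M}=\Tr M+\Tr M^2\le\Tr(uI-G)^{-1}.
\]
After $T=\lceil n/\epsilon^2\rceil$ steps, $G\preceq(1+\epsilon)TI$. Let $\eta_0$ be the smallest step size. The weights of $G$ divided by $(1+\epsilon)T$ are feasible for the packing program and have value at least $\eta_0/(1+\epsilon)$. The matrix $\eta_0X$ from the corresponding step is feasible for its dual and has value at most $(1+\epsilon)\eta_0$.

\subsection{Type I with Diagonal Matrices}

Identify diagonal matrices with vectors. Following Young \cite{Y01}, we drop constraints once they are satisfied. Start with $f:=0\in\RR^n$ and $l:=0$. Call $j$ \emph{active} if $f_j<1$, and put $s_j:=1+f_j-l$ for active $j$. Query the vector $x$ with $x_j=1/s_j$ for active $j$ and $x_j=0$ otherwise. Given the answer $a$, add $a/(a^Tx)$ to $f$ and add $1/(4\cdot\mathbf 1^Tx)$ to $l$. When $j$ becomes inactive, freeze $s_j$ at its updated value.

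As in Lemma~\ref{lem:bridge}, each step keeps all $s_j$ positive and multiplies $\prod_js_j$ by at least $\frac34\cdot2$. An active $j$ has $s_j<2$, and a step at most doubles $s_j$. So $\prod_js_j\le4^n$, and $f\ge\mathbf 1$ after at most $4n$ steps.

Before the last step $l<2$, and the last step adds less than $1/2$ to $l$. Since $a^Tx\ge\lambda^*\mathbf 1^Tx$, the total weight used is at most $4l/\lambda^*\le10z^*$. Thus $4n$ calls give a $10$-estimate.

\begin{thebibliography}{99}\small
\bibitem{BSS14} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Review} 56, 2014.
\bibitem{BGP17} G. Braun, C. Guzm\'an and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{CV02} R. Carr and S. Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms} 20, 2002.
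\bibitem{SHS16} M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem{DK26} J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem{EM18} K. Elbassioni and K. Makino. Finding sparse solutions for packing and covering semidefinite programs. arXiv:1809.09698, 2018. See also: Oracle-based primal-dual algorithms for packing and covering semidefinite programs, \emph{ESA} 2019.
\bibitem{GK96} M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. \emph{Math. Oper. Res.} 21, 1996.
\bibitem{GKPV01} M. D. Grigoriadis, L. G. Khachiyan, L. Porkolab and J. Villavicencio. Approximate max-min resource sharing for structured concave optimization. \emph{SIAM J. Optim.} 11, 2001.
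\bibitem{JLLPT20} A. Jambulapati, Y. T. Lee, J. Li, S. Padmanabhan and K. Tian. Positive semidefinite programming: mixed, parallel, and width-independent. \emph{STOC} 2020.
\bibitem{K96} L. G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.} 21, 1996.
\bibitem{KY15} P. Klein and N. E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{KuY05} P. Kumar and E. A. Y{\i}ld{\i}r{\i}m. Minimum-volume enclosing ellipsoids and core sets. \emph{J. Optim. Theory Appl.} 126, 2005.
\bibitem{NY83} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{T16} M. J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.
\bibitem{W70} H. P. Wynn. The sequential generation of D-optimum experimental designs. \emph{Ann. Math. Statist.} 41, 1970.
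\bibitem{Y01} N. E. Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS} 2001.
\end{thebibliography}

\end{document}
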